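\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\CLDT}{\textsc{C-LDT-Hom}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\II}{\mathfrak{I}}
\newcommand{\TT}{\mathcal{T}}

\title{An Approximability Trichotomy for Mapping\\
Homogeneous Left-Deep Operator Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mapping of a homogeneous left-deep tree of stream operators onto as
few identical processors as possible, under a throughput requirement.
Communication between operators is free. Each operator reads one basic object,
and objects may be replicated on identical servers. Benoit, Casanova,
Rehn-Sonigo and Robert proved that the decision problem is NP-complete.

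We determine, up to constant factors, how many processors beyond the optimum a
polynomial-time algorithm needs in the worst case, assuming
$\mathrm{P}\neq\mathrm{NP}$. Let $\mu$ be the smaller of two numbers: the
capacity of a processor, counted in operators, and the largest number of
operators that read one object. For $\mu\le2$ the problem is polynomial. For
$\mu\le3$ the best additive error is $\Theta(\sqrt{\OPT})$. For $\mu\le4$, and
in general, it is $\Theta(\OPT)$: there is a $2$-approximation, but no
asymptotic approximation scheme even when every capacity is at most four. Without
replication, the problem is polynomial for every fixed $\mu$.

\medskip\noindent
\textbf{Keywords:} in-network stream processing, operator mapping, replication,
complexity results, approximation algorithms.
\end{abstract}

\section{Introduction}

A stream processing application evaluates a tree of operators over and over, on
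data objects that remote servers keep up to date. To sustain a given throughput,
the operators are spread over several processors. Operators that read the same
object can share one download if they run on the same processor. Separating them
helps to fill the processors, but uses up server bandwidth. This paper is about
the complexity of that trade-off.

Benoit, Casanova, Rehn-Sonigo and Robert~\cite{BCRR} formalized the problem and
isolated its simplest version, \CLDT, in which the tree is left-deep and all
operators, objects, servers and processors have identical characteristics. Their
theorem states that the decision version is NP-complete, and their later work on
concurrent applications~\cite{BCRR2} relies on it. They also observe that the
problem is polynomial if no object is shared. Their reduction, from 3-Partition,
needs unbounded processor capacities and unboundedly many readers per object. It
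does not exclude an algorithm that wastes a single processor.

More is known about related packing problems. Without the limits on servers and
links, \CLDT packs unit items with a bounded number of classes per bin, as in
the work of Shachnai and Tamir~\cite{ShT}. The continuous version, with at most
$k$ parts of items per bin, is strongly NP-hard for $k=2$~\cite{CGMV} and for
every fixed $k\ge3$~\cite{EvS}, and it has an approximation scheme for fixed
$k$~\cite{ELvS}. Link limits act as a partition matroid, under which bin packing
can be solved within $o(\OPT)$ extra bins~\cite{DKS}. Finally, if each object has
its own server and can be downloaded once, we obtain bin packing with unary
sizes. Bin packing was recently shown to be NP-hard to approximate within any
additive constant~\cite{OAI}, and then within $o(\log^*\OPT)$~\cite{DA}. Lower
bounds from such instances cannot exceed the $O(\log^2\OPT)$ error of Karmarkar
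and Karp~\cite{KK}.

Our lower bounds are much larger, and they involve objects with only three or
four readers. They use a feature of the model of~\cite{BCRR} that the original
reduction leaves aside: an object may be held by several servers. Replica
selection is also known to cause NP-hardness in a different problem, the
embedding of virtual clusters~\cite{FPS}.

Let $\mu$ be the largest number of operators that could share a download, that
is, the smaller of the processor capacity and the largest number of readers of an
object. For trees in which each operator reads one object, we prove the
following:
\begin{itemize}
\item for $\mu=4$, approximation within some constant ratio above $1$ is
NP-hard, even if all capacities are at most $4$, while ratio $2$ is achievable
for every $\mu$;
\item for $\mu=3$, an additive error $O(\sqrt{\OPT})$ is achievable in
polynomial time, and an error $\gamma\sqrt{\OPT}$ is NP-hard to achieve for some
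$\gamma>0$;
\item for $\mu\le2$, the problem is polynomial, whatever the bandwidths and the
placement of the replicas;
\item without replication, it is polynomial for every fixed $\mu$.
\end{itemize}
The model also allows the lowest operator to read two objects. Our algorithms
then lose an additive constant.

Section~\ref{sec.models} recalls the model and Section~\ref{sec.probs} states the
main theorem. The lower bounds are proved in Section~\ref{sec.np}, the polynomial
cases in Section~\ref{sec.poly}, and the approximation guarantees in
Section~\ref{sec.approx}. Section~\ref{sec.conclusion} concludes.

\section{Models}
\label{sec.models}

\subsection{Application model}

The application is a left-deep tree of $n$ operators, listed explicitly in the
input. Each operator performs $w$ operations per result, has an output of size
zero, and reads one of the basic objects $o_1,\dots,o_m$. Object $o_i$ has
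$a_i\ge1$ readers, so $\sum_i a_i=n$. Every download consumes the same bandwidth,
denoted by $\mathit{rate}$. The required throughput is $K$. Since outputs have
size zero, the position of an operator in the tree plays no role.

\subsection{Platform model}

Each object is held by a given set of servers. Processors have speed $s$. The
bandwidths of a processor card, a server card and a server-to-processor link are
$Bp$, $Bs$ and $bs$. These data matter only through four integers:
\[
R=\Big\lfloor\frac{s}{Kw}\Big\rfloor,\qquad
k=\Big\lfloor\frac{Bp}{\mathit{rate}}\Big\rfloor,\qquad
B=\Big\lfloor\frac{Bs}{\mathit{rate}}\Big\rfloor,\qquad
b=\Big\lfloor\frac{bs}{\mathit{rate}}\Big\rfloor .
\]
We may assume that they lie between $1$ and $n$. We may also assume $k\le R$,
since a processor needs no more downloads than it has operators.

\subsection{Mapping model and constraints}

A \emph{piece} is a nonempty group of readers of one object, together with a
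server that holds this object. Its \emph{size} is the number of these readers. A
\emph{plan} is a partition of all operators into pieces, with at most $B$ pieces
from each server. A \emph{packing} of a plan puts its pieces on processors, so
that each processor $P$ satisfies three constraints:
\begin{itemize}
\item \emph{computation}: the total size $\load(P)$ of its pieces is at most $R$;
\item \emph{network card}: it has at most $k$ pieces;
\item \emph{links}: it has at most $b$ pieces from each server.
\end{itemize}
A valid mapping in the sense of~\cite{BCRR} gives a packing with one piece per
download. Conversely, a packing gives a valid mapping: a processor with several
pieces of one object keeps only one of their downloads. We therefore work with
packings, and we allow idle processors.

\section{Problem Definitions}
\label{sec.probs}

\begin{definition}
\CLDT asks for a plan and a packing of it on the smallest number of processors.
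This number is denoted by $\OPT$, and is infinite if no packing exists. We set
$\sigma=\max_i a_i$ and $\mu=\min(R,\sigma)$.
\end{definition}

Every piece of a packing has size at most $\mu$. Infeasible instances are
recognized in polynomial time (Section~\ref{sec.two}), so we state the guarantees
for feasible ones. All algorithms are deterministic.

\begin{theorem}
\label{th.main}
Consider \CLDT with one object per operator and with replication allowed. There
is a constant $\gamma>0$ for which the following statements hold.
\begin{itemize}
\item[(a)] If $\mu\le2$, an optimal mapping can be computed in polynomial time.
\item[(b)] If $\mu\le3$, a mapping on $\OPT+O(\sqrt{\OPT})$ processors can be
computed in polynomial time. Given $N$, it is NP-hard to distinguish $\OPT\le N$
from $\OPT>N+\gamma\sqrt N$, even if $R=\sigma=3$, $k=2$ and $b=1$.
\item[(c)] For every instance, a mapping on at most $2\,\OPT$ processors can be
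computed in polynomial time. Given $N$, it is NP-hard to distinguish $\OPT\le N$
from $\OPT>(1+\gamma)N$, even if $R=\sigma=4$, $k=2$, $B=b=1$, and each object is
held by at most four servers.
\item[(d)] If each object is held by a single server and $\mu$ is bounded by a
constant, an optimal mapping can be computed in polynomial time.
\end{itemize}
\end{theorem}

In~\cite{BCRR}, the lowest operator may read two distinct objects; we then count
it as a reader of both. Allowing such trees preserves the lower bounds, and turns
a nondecreasing guarantee $g(\OPT)$ into $g(\OPT+1)+1$. To see this, consider the
processor of that operator in an optimal mapping. Guess how many readers of each
of the two objects it runs, and from which servers $S$ and $S'$ it downloads
them, keeping only guesses that are valid for one processor. Delete these
operators. Add two objects with one reader each, held only by $S$ and only by
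$S'$ respectively. This does not increase $\mu$. For the right guess the new
optimum is at most $\OPT+1$, since one new operator can replace the deleted ones.
Solve the new instance, remove the two new operators, and give their downloads to
one more processor, which runs the deleted operators.

\section{Complexity}
\label{sec.np}

Both reductions start from 3-Dimensional Matching. An instance $\II_1$ has three
disjoint sets of $q$ elements, and $r$ triples that take one element from each
set. Let $\nu$ be the largest number of pairwise disjoint triples.
Petrank~\cite{Pet} proved that there are constants $d$ and $\varepsilon>0$ such
that it is NP-hard to distinguish $\nu=q$ from $\nu\le(1-\varepsilon)q$, even if
each element lies in at most $d$ triples. We may thus assume $q\le r\le dq$.

We represent a triple by an object that should use either none or all of three
scarce downloads. A gap of this length in the allowed degrees is also what makes
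the general factor problem hard (see~\cite{Cor}). Our model cannot forbid the
intermediate choices, so we make them waste processors.

\subsection{Four operators per download}

\begin{theorem}
\label{th.four}
For some $\gamma>0$, it is NP-hard to distinguish $\OPT\le N$ from
$\OPT>(1+\gamma)N$ when $R=\sigma=4$, $k=2$, $B=b=1$, and each object is held by
at most four servers.
\end{theorem}

\begin{proof}
From $\II_1$ we build an instance $\II_2$ with these capacities:
\begin{itemize}
\item There is one server for each of the $3q$ elements.
\item Each triple gives an object with $4$ readers. It is held by the servers of
its three elements and by a private server.
\item There are $4q$ filler objects with $3$ readers. Each is held only by a
private server.
\item We let $N=r+3q$, so that $N\le(d+3)q$.
\end{itemize}

Suppose first that $\nu=q$. Cut the object of each triple of a perfect matching
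into four pieces of size $1$, one from each of its servers. Place each of these
$4q$ pieces with one filler. Each of the other $r-q$ triple objects uses its
private server and its own processor. Hence $\OPT\le N$.

Now consider any packing of $\II_2$ on $N'$ processors. Give weights
$0,\frac12,1,1$ to the pieces of sizes $1,2,3,4$. Since $R=4$, a processor
carries weight at most $1$. A filler cannot be cut and has weight $1$. Let a
triple object use $j$ element servers, so that it has at most $j+1$ pieces. Its
weight is $1$ if it has one or two pieces, $\frac12$ if it has three, and $0$ if
it has four. This is at least $1-\frac j4$ when $j\le2$, and at least
$1-\frac j4-\frac14$ when $j=3$. Each element server is used at most once. So the
values $j$ sum to at most $3q$, and the triples with $j=3$ are disjoint.
Therefore
\[
N'\ \ge\ 4q+r-\frac{3q}4-\frac\nu4\ =\ N+\frac{q-\nu}4 .
\]
If $\nu\le(1-\varepsilon)q$, the last term is at least
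$\varepsilon N/(4(d+3))$.
\end{proof}

Note that the lower bound on $N'$ does not involve $k$. The theorem thus also
holds for $k=3$ and $B=b=1$, the bandwidths used in the reduction
of~\cite{BCRR}.

\subsection{Three operators per download}

With three operators per processor we use the link constraints as well.

\begin{theorem}
\label{th.three}
For some $\gamma>0$, it is NP-hard to distinguish $\OPT\le N$ from
$\OPT>N+\gamma\sqrt N$ when $R=\sigma=3$, $k=2$ and $b=1$.
\end{theorem}

\begin{proof}
We set $B=r+2q$ and build $\II_2$ as follows:
\begin{itemize}
\item There is one server for each element, and one more server, the \emph{hub}.
\item Each triple gives an object with $3$ readers. It is held by the servers of
its three elements and by the hub.
\item There are $3q$ filler objects with $2$ readers, held only by the hub.
\item Each element server is the only holder of $B-1$ dummy objects with $3$
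readers. Let $Z=3q(B-1)$ be the number of dummies.
\item We let $N=B+Z$, so that $N\le4qB\le4(d+2)q^2$.
\end{itemize}
The tree has $O(q^2)$ operators.

Suppose first that $\nu=q$. Cut the object of each triple of a perfect matching
into three pieces of size $1$, one from each of its element servers. Place each
such piece with one filler. Every other object gets its own processor, and the
other triple objects come from the hub. Each server supplies exactly $B$ pieces,
and we use $3q+(r-q)+Z=N$ processors.

Now consider any packing on $N'$ processors. We charge each piece a weight plus a
fee:
\[
\begin{array}{l|c|c|c}
 & \text{weight (sizes 1, 2, 3)} & \text{fee} & \text{charge (sizes 1, 2, 3)}\\
\hline
\text{from the hub} & 2,\ 5,\ 5 & 1 & 3,\ 6,\ 6\\
\text{from an element server} & 0,\ 3,\ 5 & 2 & 2,\ 5,\ 7
\end{array}
\]
A processor has at most one piece from the hub, because $b=1$. Its weight is $5$
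if it has a piece of size $3$, at most $5+0$ or $3+2$ if it has a piece of size
$2$, and at most $2$ otherwise. Each server supplies at most $B$ pieces, and
$3qB=Z+3q$. The total charge is thus at most $5N'+B+2(Z+3q)$.

We next bound the charge of each object from below. Once each dummy has received
one piece, an element server can supply only one more. So a dummy has at most two
pieces, and its charge is $7$. A filler has charge $6$, whether it is cut or not.
A triple object has charge at least $6$, since each piece is charged at least
twice its size.

The fillers leave at most $r-q$ downloads at the hub, so at least $q$ triple
objects avoid the hub. Such an object has charge $7$ unless it is cut into three
pieces. In that case it takes the spare download of each of its three element
servers. The triples for which this happens are disjoint, so there are at most
$\nu$ of them. We obtain
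\[
5N'+B+2(Z+3q)\ \ge\ 7Z+18q+6r+(q-\nu),
\]
that is, $N'\ge N+(q-\nu)/5$. If $\nu\le(1-\varepsilon)q$, the last term is at
least $\varepsilon\sqrt N/(10\sqrt{d+2})$.
\end{proof}

In both reductions $N\ge q$, and instances $\II_1$ with bounded $q$ can be solved
by enumeration. Hence both lower bounds survive an additional additive constant.
In particular, \CLDT has no asymptotic approximation scheme unless
$\mathrm P=\mathrm{NP}$.

\section{Polynomial Instances}
\label{sec.poly}

\subsection{Spreading and exchanging pieces}

\begin{lemma}
\label{lem.spread}
Consider pieces divided into classes, with at most $bM$ pieces from each server.
In polynomial time, they can be spread over $M$ processors so that the link
constraints hold and each processor gets $\lfloor c/M\rfloor$ or
$\lceil c/M\rceil$ pieces from each class of $c$ pieces.
\end{lemma}

\begin{proof}
View each piece as an edge between its server and its class. The edges of a
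bipartite multigraph can be colored with $M$ colors, in polynomial time, so that
a vertex of degree $c$ sees each color $\lfloor c/M\rfloor$ or $\lceil c/M\rceil$
times~\cite{dW}. The colors are the processors.
\end{proof}

\begin{lemma}
\label{lem.pair}
Let processors $P$ and $Q$ satisfy the link constraints. Add empty pieces, of
size $0$ and without a server, to the one with fewer pieces until both have
equally many. The pieces of $P$ can be paired with those of $Q$ so that
exchanging any set of pairs preserves the link constraints.
\end{lemma}

\begin{proof}
Form as many pairs with a common server as possible, and complete the pairing
arbitrarily. A server with $u$ pieces on $P$ and $v$ pieces on $Q$ occurs in
$\max(u,v)\le b$ pairs. Each processor receives one piece of each pair.
\end{proof}

\subsection{Two operators per download}

We prove Theorem~\ref{th.main}(a). If $R\le2$, we replace each $o_i$ by
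$\lfloor a_i/2\rfloor$ objects with two readers and $a_i\bmod2$ objects with one
reader, all held by the same servers as $o_i$. This does not change the problem,
because the pieces of size $1$ of an object can be grouped two by two. So we
assume that every object is \emph{single} ($a_i=1$) or \emph{double} ($a_i=2$).
A double object is \emph{split} if it has two pieces.

For each $N\le n$ we decide whether $N$ processors suffice. We may assume
$n\le RN$. Let
\[
F=n-(R-1)N\le N,\qquad c=\min(B,bN).
\]
A plan is \emph{admissible} if it has at most $kN$ pieces, and at most $c$ from
each server. Only admissible plans can be packed. Let $x_l$ be the number of
pieces of size $1$ from server $l$. A set $J$ of servers is \emph{critical} if
$b|J|\not\equiv R\pmod2$. For such a set we define
\[
D_J(x)=\sum_{l\notin J}x_l+\sum_{l\in J}(bN-x_l).
\]
Modulo $2$ we have $D_J(x)\equiv n+(R-1)N\equiv F$. The plan \emph{violates} $J$
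if $D_J(x)<F$, or equivalently $D_J(x)\le F-2$. These conditions are a variant of
Jeroslow's inequalities for the parity polytope~\cite{Jer}.

\begin{lemma}
\label{lem.parity}
An admissible plan can be packed on $N$ processors if and only if it violates no
critical set. A packing or a violated set can be found in polynomial time.
\end{lemma}

\begin{proof}
Suppose that the pieces of size $1$ are placed so that the link constraints hold,
with $x_{P,l}$ pieces from $l$ on $P$. Call $P$ \emph{good} if
$\sum_l x_{P,l}\equiv R\pmod2$, and \emph{bad} otherwise. Summing over the
processors shows that the number $g$ of good ones has the parity of $F$. For a
critical set $J$, let
\[
\dev(P)=\sum_{l\notin J}x_{P,l}+\sum_{l\in J}(b-x_{P,l}).
\]
These numbers are nonnegative and sum to $D_J(x)$, and $\dev(P)$ is odd exactly
when $P$ is good. In a packing, at least $F$ processors have load $R$, and they
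are good. Hence $D_J(x)\ge g\ge F$. For the converse we proceed in three steps.

\emph{Parities.} Place the pieces of size $1$ by Lemma~\ref{lem.spread}. While
$g<F$, we have $g\le N-2$, so there are at least two bad processors. If the links
allow a piece to move between two bad processors, this move increases $g$ by $2$.
Otherwise $x_{P,l}>0$ implies $x_{Q,l}=b$ for all distinct bad $P$ and $Q$. So
there is a set $J$ such that every bad processor has $b$ pieces from each server
of $J$, and no other piece. This set is critical, and bad processors have
$\dev=0$.

If all good processors have $\dev=1$, then $D_J(x)=g<F$ and we return $J$.
Otherwise some good processor $U$ has $\dev(U)\ge3$. Take a bad processor $P$.
Either $U$ has a piece from outside $J$, which we move to $P$, or $U$ has fewer
than $b$ pieces from some $l\in J$, and we move one such piece from $P$ to $U$.
This makes $P$ good and lowers $\dev(U)$ by one. We repeat this with a second bad
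processor. Then $U$ is good again, and $g$ has increased by $2$.

\emph{Loads.} We now have $g\ge F$. Add the pieces of size $2$ in any way allowed
by the links, which is possible since $c\le bN$. While two loads differ by at
least $3$, apply Lemma~\ref{lem.pair} to these processors. There is one pair with
size difference $2$, or there are two pairs with difference $1$, in favor of the
heavier processor. Exchanging them preserves the parities and decreases the sum
of the squared loads. In the end all loads are within $2$ of each other. Suppose
that one exceeds $R$. Then bad processors have load at least $R-1$ and good ones
at least $R$, with strict inequality for one processor. This gives
$n>(R-1)N+g\ge n$, a contradiction.

\emph{Network cards.} If $P$ has more than $k$ pieces, some $Q$ has fewer than
$k$. In Lemma~\ref{lem.pair}, at least two pieces of $P$ are paired with empty
pieces. Take the smallest of them, of size $j\in\{1,2\}$. If $\load(Q)+j\le R$,
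move it to $Q$. Otherwise $\load(P)-\load(Q)\le j-1$, whereas the pairs with an
empty piece contribute at least $2j$ to this difference. So at least $j$ pairs
have size $1$ on $P$ and size $2$ on $Q$. Exchange $j$ of them and move the chosen
piece, which leaves both loads unchanged. In both cases $P$ loses one piece and
$Q$ gains one. We repeat until no processor has more than $k$ pieces.

Each step performs polynomially many moves.
\end{proof}

The next lemma repairs one violated set. It relies on all servers having the same
capacity.

\begin{lemma}
\label{lem.repair}
Assume $m\le kN$, and let $J$ be critical. In polynomial time, we can find an
admissible plan that does not violate $J$, or decide that there is none.
\end{lemma}

\begin{proof}
Let $m_1$ be the number of single objects. Merging the two pieces of an object
does not decrease $D_J$ if one of them comes from $J$. So we only consider plans
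in which all split objects are served entirely outside $J$. If such a plan has
$\beta$ split objects, and $\alpha$ single objects served outside $J$, then
$D_J=bN|J|-m_1+2(\alpha+\beta)$. We thus need
\[
\alpha+\beta\ \ge\ G:=(F-bN|J|+m_1)/2,
\]
where $G$ is an integer.

Consider the following relaxation. Every object gets a \emph{main} download from
one of its servers. In addition, $\beta\le kN-m$ double objects get one
\emph{extra} download each, from one of their servers outside $J$. Each server
supplies at most $c$ downloads. Maximizing $\alpha+\beta$ is a minimum-cost flow
problem. If it has no solution of value at least $G$, the required plan does not
exist. Otherwise, delete extra downloads until $\beta=0$ or $\alpha+\beta=G$.

Call an object \emph{faulty} if it has an extra download and its main download
comes from $J$. If no object is faulty, we have the required plan. Let $o$ be
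faulty, with its extra download from $l\notin J$. Then $J\neq\emptyset$ and
$\alpha+\beta=G$. Since $m_1-\alpha\le c|J|$ and $c\le bN$,
\[
\alpha+2\beta=F-bN|J|+(m_1-\alpha)\le N-(bN-c)|J|\le N-(bN-c)\le c .
\]
One of the $\alpha+2\beta$ downloads of the objects counted by $\alpha$ and
$\beta$ comes from $J$. So $l$ supplies at most $c-1$ of them. Consequently,
either $l$ has spare capacity, or it supplies the only download of some double
object $o'$. In the first case we move the main download of $o$ to $l$. In the
second case we give the extra download of $o$ to $o'$. Both operations preserve
$\alpha$ and $\beta$ and remove one faulty object. We repeat until none is left.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}(a)]
By a flow computation, find an admissible plan $\Pi_0$ without split objects. If
there is none, there is no admissible plan at all. Lemma~\ref{lem.parity} either
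packs $\Pi_0$ or returns a violated set $J$. In the latter case,
Lemma~\ref{lem.repair} either shows that $N$ processors do not suffice, or
returns an admissible plan $\Pi_1$ that does not violate $J$. We show that some
plan between $\Pi_0$ and $\Pi_1$ violates no set.

Let $\Pi_1'$ be obtained from $\Pi_1$ by merging each split object at one of its
servers. For each object, draw an arc from its server in $\Pi_0$ to its server in
$\Pi_1'$, if they differ. Decompose these arcs into simple cycles, and simple
paths that start at servers with more outgoing than incoming arcs and end at
servers with more incoming than outgoing arcs. Reassign the objects along one
cycle or path at a time. The number of pieces from each server varies
monotonically, and each step changes each $x_l$ by at most one. Then pass from
$\Pi_1'$ to $\Pi_1$ by splitting one object at a time. All plans on the way are
admissible, and in each step any two coordinates of $x$ change by at most $2$ in
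total.

Let $x'$ belong to the first plan that does not violate $J$, and $x$ to the
previous plan. Suppose that the plan of $x'$ violates some $J'\neq J$. If $b=1$,
then $|J|$ and $|J'|$ have the same parity, so their symmetric difference has at
least two servers. Hence, for every $b$, this difference contains a set $L$ with
$|L|\le2$ and $b|L|\ge2$. Now $D_J(x)$ is the $\ell_1$ distance from $x$ to
$bN\mathbf 1_J$. The triangle inequality on the coordinates in $L$ gives
\[
2N\le bN|L|\le D_J(x)+2+D_{J'}(x')\le 2F-2<2N,
\]
a contradiction. So Lemma~\ref{lem.parity} packs the plan of $x'$.
\end{proof}

\subsection{Objects without replicas}

Assume $\mu\le h$ for a constant $h$. A \emph{type} is a vector
$\tau\in\mathbb Z_{\ge0}^h$ with $\sum_j j\tau_j\le R$ and $\sum_j\tau_j\le k$.
There are polynomially many types. The type of a processor lists its numbers of
pieces of each size. The next lemma does not depend on the absence of replicas,
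and we reuse it in Section~\ref{sec.approx}. It adapts the averaging argument of
Eisenbrand and Shmonin~\cite{ES} to link constraints.

\begin{lemma}
\label{lem.types}
If $\mu\le h$, there is an optimal packing in which the types of any two
processors are at Euclidean distance at most $\Delta_h=3h(h+1)^4$.
\end{lemma}

\begin{proof}
We use the proximity theorem of Cook, Gerards, Schrijver and Tardos~\cite{CGST},
with a zero objective. Let $A$ be an integer matrix with $v$ columns, whose
subdeterminants are at most $h$ in absolute value. If a polyhedron
$\{z:Az\le u\}$ contains an integer point, then each of its points is within
$\ell_\infty$ distance $vh$ of one of its integer points.

Take an optimal packing that minimizes the sum of the squared norms of its types.
Pair the pieces of two processors $P$ and $Q$ by Lemma~\ref{lem.pair}. For
$0\le j,j'\le h$, let $c_{jj'}$ count the pairs with size $j$ on $P$ and $j'$ on
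$Q$. Exchanging $z_{jj'}$ of them, for all $j,j'$, gives a packing whenever
\[
0\le z\le c,\qquad \load(P)-R\le\sum_{j,j'}(j-j')z_{jj'}\le R-\load(Q).
\]
The subdeterminants of this system are at most $h$ in absolute value, and both
$0$ and $c/2$ satisfy it. So it has an integer solution with
$|c_{jj'}-2z_{jj'}|\le2h(h+1)^2$. After this exchange, the two types differ by
$\sum(c_{jj'}-2z_{jj'})(e_j-e_{j'})$, where $e_j$ is the $j$-th unit vector and
$e_0=0$. This vector has norm at most $\Delta_h$. The sum of the two types is
unchanged. By minimality and the parallelogram law, their difference was no
longer before the exchange.
\end{proof}

Call \emph{window} the set of types within distance $\Delta_h$ of a given type.
There are polynomially many windows, each of constant size, and one of them
contains all types of some optimal packing.

\begin{proof}[Proof of Theorem~\ref{th.main}(d)]
Enumerate the windows $\TT$ and the numbers $M_\tau\le n$ for $\tau\in\TT$. We
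look for a plan whose pieces are labeled by types of $\TT$, so that label $\tau$
has at most $\tau_jM_\tau$ pieces of size $j$, and at most $bM_\tau$ pieces from
each server. By Lemma~\ref{lem.spread}, with sizes as classes, such a plan can be
packed on $\sum_\tau M_\tau$ processors. By Lemma~\ref{lem.types}, one exists for
some choice with $\sum_\tau M_\tau=\OPT$.

Since each object has one server, dynamic programming finds such a plan. Scan the
objects server by server, and create one labeled piece at a time. The state
records the current object, the number of its readers not yet covered, the number
of pieces of each size and label, and the number of pieces of each label from the
current server. These are constantly many integers bounded by $n$, and they
suffice to check all constraints, including the bound $B$.
\end{proof}

\section{Approximation Algorithms}
\label{sec.approx}

\subsection{General instances}
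\label{sec.two}

We use the grouping by decreasing sizes of Shmoys and Tardos~\cite{ST}.

\begin{proof}[Proof of Theorem~\ref{th.main}(c)]
The lower bound is Theorem~\ref{th.four}. For the algorithm, cut the readers of
each $o_i$ into $\lceil a_i/R\rceil$ groups of size at most $R$. By flow
computations, find the least $N\le n$ such that $n\le RN$, there are at most $kN$
groups, and the groups can be assigned to servers holding their objects, with at
most $\min(B,bN)$ per server. Every packing has at least $\lceil a_i/R\rceil$
pieces of $o_i$. So if the instance is feasible, $N$ exists and $N\le\OPT$.

Sort the resulting pieces by nonincreasing size, and form classes of $N$
consecutive pieces, the last class possibly smaller. There are at most $k$
classes. Lemma~\ref{lem.spread} gives each of $N$ processors at most one piece
per class. Move each piece of the first class to a new processor. Any other piece
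is no larger than the average size in the preceding class. So the remaining loads
are at most $n/N\le R$, and we have a packing on at most $2N$ processors. This
also shows that the instance is feasible whenever $N$ exists.
\end{proof}

In the rest of this section $\mu=3$, so $R\ge3$, and we only consider plans with
pieces of size at most $3$. We give two algorithms, with additive errors $O(B)$
and $O(\OPT/B+1)$.

\subsection{Three operators per download, low server bandwidth}

The \emph{profile} of a plan is the vector $(n_1,n_2,n_3)$ of its numbers of
pieces of each size.

\begin{lemma}
\label{lem.profiles}
In polynomial time we can list all profiles, with one plan for each.
\end{lemma}

\begin{proof}
Fix the total number $p\le n$ of pieces. The profile is then determined by $n_2$,
and $n_2\equiv n-p\pmod2$. Object $o_i$ can be cut into $p_i$ pieces exactly when
$\lceil a_i/3\rceil\le p_i\le a_i$. If $t$ of them have size $2$, then
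$(a_i-p_i-t)/2$ have size $3$ and $(3p_i-a_i-t)/2$ have size $1$. So, for given
numbers $p_i$, the possible values of $n_2$ are the integers of the right parity
between
\[
L=\sum_i\big((a_i-p_i)\bmod2\big)\quad\text{and}\quad
U=\sum_i\min(a_i-p_i,\,3p_i-a_i).
\]
Let $x_{il}\ge0$ be the number of pieces of $o_i$ from a server $l$ that holds
it. The possible choices are the integer flows described by
\[
\sum_l x_{il}=p_i,\quad \sum_i x_{il}=u_l,\quad \sum_l u_l=p,\qquad
\lceil a_i/3\rceil\le p_i\le a_i,\quad 0\le u_l\le B .
\]
Since $U$ is separable and concave, a minimum-cost flow maximizes it. To minimize
$L$, add the equations $p_i+2z_i+y_i=a_i$, with integers $0\le z_i\le a_i$ and
$0\le y_i\le1$, and minimize $\sum_i y_i$. In the equations, the absolute values
of the coefficients of each variable sum to at most $2$. By a theorem of Edmonds
and Johnson~\cite{EJ}, integer programs with this property and with bounds on the
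variables are solvable in polynomial time.

We claim that every value $t\equiv n-p\pmod 2$ between $\min L$ and $\max U$
occurs as $n_2$. Transform the flow that minimizes $L$ into the flow that
maximizes $U$, by pushing one unit at a time along the simple cycles of a
decomposition of their difference. All intermediate flows are feasible. A simple
cycle contains at most two arcs at the source, so it changes at most two of the
$p_i$, and it changes $L$ by $0$ or $\pm2$. If $t$ is at least the final value of
$L$, the final flow realizes $t$. Otherwise some flow on the way has $L=t$.
\end{proof}

\begin{theorem}
\label{th.low}
If $\mu=3$, a mapping on at most $\OPT+3B$ processors can be computed in
polynomial time.
\end{theorem}

\begin{proof}
For each profile, minimize $\sum_\tau\xi_\tau$ subject to $\xi\ge0$ and
$\sum_\tau\xi_\tau\tau=(n_1,n_2,n_3)$, where $\tau$ ranges over all types. The
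best profile has value at most $\OPT$. Take its plan and a basic optimal
solution, which uses at most three types. For each of them let
$M_\tau=\max(\lceil\xi_\tau\rceil,B)\le\xi_\tau+B$. Label the pieces by these
types, with at most $\tau_jM_\tau$ pieces of size $j$ for label $\tau$. Each
server supplies at most $B\le bM_\tau$ pieces. So Lemma~\ref{lem.spread}, with
sizes as classes, packs the pieces of label $\tau$ on $M_\tau$ processors.
\end{proof}

\subsection{Three operators per download, high server bandwidth}

We round a linear program and then remove the overloads that the rounding has
created. Both steps use the integrality of network flows: from a fractional flow
we can compute an integer flow in which the value on each arc is rounded up or
down.

Let $\kappa=\min(k,\lfloor R/3\rfloor)$. Since $R\ge3$ and $k\le R$, we have
$\kappa\ge k/5$. Any $\kappa$ pieces satisfy the computation and network card
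constraints. If $P$ has $|P|$ pieces, its \emph{excess} is
$e_P=\max(0,\load(P)-R,|P|-k)$.

\begin{lemma}
\label{lem.excess}
Let a plan be placed on $M$ processors so that the link constraints hold, with
total excess $E$. In polynomial time it can be packed on
$M+\lceil E/\kappa\rceil$ processors.
\end{lemma}

\begin{proof}
Assume $E>0$ and let $M'=\lceil E/\kappa\rceil$. A processor with $e_P>0$ has
$|P|>\kappa$, and it becomes valid if we remove any $\min(e_P,|P|)$ of its
pieces. First remove them fractionally, taking the same fraction of each piece of
$P$. This fraction is at most $e_P/\kappa$. By the link constraints, the total
amount removed from any one server is at most $bE/\kappa\le bM'$. Round this flow
from processors to servers, which has one arc per piece. We obtain at most
$E\le\kappa M'$ whole pieces, with the right number from each processor and at
most $bM'$ from each server. Lemma~\ref{lem.spread}, with a single class, packs
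them on $M'$ new processors.
\end{proof}

Fix a window $\TT$ for $h=3$. Its size is bounded by an absolute constant $C$. A
\emph{pattern} for $o_i$ consists of integers $\eta_1,\eta_2,\eta_3\ge0$ with
$\eta_1+2\eta_2+3\eta_3=a_i$ and, for each $j$ with $\eta_j>0$, one server
holding $o_i$ and one label in $\TT$. It stands for $\eta_j$ pieces of size $j$
with that server and that label. There are polynomially many patterns.

\medskip\noindent\textbf{Variables --}
For each $\tau\in\TT$ there is a number $M_\tau\ge0$ of processors. For each
pattern $\pi$ of $o_i$ there is a weight $\lambda_{i\pi}\ge0$. We write
$y_{ijl\tau}$ for the weighted number of pieces of $o_i$ with size $j$, server
$l$ and label $\tau$. This is a linear function of $\lambda$.

\medskip\noindent\textbf{Constraints --}
We require $\sum_\pi\lambda_{i\pi}=1$ for all $i$, and
\begin{align}
\textstyle\sum_{i,j,\tau}y_{ijl\tau}&\le B &&\text{for all } l,\label{c.server}\\
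\textstyle\sum_{i,j}y_{ijl\tau}&\le bM_\tau &&\text{for all } l,\tau,\label{c.link}\\
\textstyle\sum_{i,l}y_{ijl\tau}&\le \tau_jM_\tau &&\text{for all } j,\tau.\label{c.size}
\end{align}

\noindent\textbf{Objective function --} We minimize $\sum_\tau M_\tau$.

\begin{theorem}
\label{th.high}
If $\mu=3$, a mapping on at most $\OPT+180\,\OPT/B+O(1)$ processors can be
computed in polynomial time.
\end{theorem}

\begin{proof}
For some window the program has value at most $\OPT$. Indeed, take the packing of
Lemma~\ref{lem.types} and label each piece by the type of its processor. For each
object, keep its numbers $\eta_j$, and for each size choose the server and label
of a uniformly random piece of that object and size. This distribution on
patterns makes $y$ equal to the actual numbers of pieces.

Solve the program for all windows and keep the best solution. Round each $M_\tau$
up and discard the types with $M_\tau=0$. Then $M=\sum_\tau M_\tau\le\OPT+C$.
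With these $M_\tau$ fixed, compute a vertex $\lambda$ of the feasible region.

\emph{Few values are fractional.} We count as in~\cite{LST}.
By~\eqref{c.size}, label $\tau$ has at most $kM_\tau$ pieces. So at most $kM/B$
constraints~\eqref{c.server} are tight, and at most $k$
constraints~\eqref{c.link} are tight for each $\tau$. The number $T$ of tight
constraints among \eqref{c.server}--\eqref{c.size} therefore satisfies
\[
T\le kM/B+kC+3C\le k(M/B+4C).
\]
A vertex has at most $m+T$ positive weights, and each object has at least one. So
the objects with several positive weights have at most $2T$ of them in total. A
pattern contributes to at most three coordinates of $y$. Hence the number $f$ of
fractional coordinates of $y$ is at most $6T$.

\emph{Rounding.} View $y$ as a flow along the paths
\[
\text{source}\to o_i\to(l,\tau)\to l\to\text{sink},
\]
with one arc from $o_i$ to $(l,\tau)$ for each size. Round it to an integer flow,
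which describes a set of labeled pieces. Constraints~\eqref{c.server}
and~\eqref{c.link} still hold, since their right-hand sides are integers. Each
$o_i$ has at least $\lceil a_i/3\rceil$ pieces, since this is true of all its
patterns. Only $f$ coordinates have changed, each by less than one. So
constraints~\eqref{c.size} are exceeded by at most $f$ in total. Likewise, the
differences between $a_i$ and the total size of the pieces of $o_i$ sum to at
most $3f$ in absolute value.

\emph{Packing.} Spread the pieces of label $\tau$ over $M_\tau$ processors by
Lemma~\ref{lem.spread}, with sizes as classes. Because the spreading is even, the
processors exceed their quotas $\tau_j$ by at most $f$ pieces in total. Their
total excess is thus at most $3f$. Next adjust the sizes, leaving the pieces in
place, so that those of $o_i$ sum to $a_i$. If the sum is too large, shrink or
delete pieces. If it is too small, enlarge pieces up to size $3$; there are enough
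of them. This adds at most $3f$ to the total excess.

We now have a plan, placed so that the link constraints hold, with total excess
$E\le6f\le36T$. Lemma~\ref{lem.excess} packs it on at most
\[
M+1+36T/\kappa\ \le\ M+1+180\,(M/B+4C)
\]
processors, and $M\le\OPT+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}(b)]
The lower bound is Theorem~\ref{th.three}. If $\mu\le2$ we use part~(a).
Otherwise we keep the better of the mappings of Theorems~\ref{th.low}
and~\ref{th.high}. Since $\min(3B,\,180\,\OPT/B)\le\sqrt{540\,\OPT}$, it uses at
most $\OPT+24\sqrt{\OPT}+O(1)$ processors.
\end{proof}

\section{Conclusion}
\label{sec.conclusion}

We have strengthened the NP-completeness theorem of~\cite{BCRR} to a
classification by the number of operators that can share a download. With one
object per operator, and unless $\mathrm P=\mathrm{NP}$, the best additive error
in polynomial time is zero when this number is at most two,
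$\Theta(\sqrt{\OPT})$ when it is at most three, and $\Theta(\OPT)$ for any larger
bound. For a fixed bound, the hardness disappears when objects are not
replicated.

These bounds match only up to constant factors. The best ratio for general
instances lies between $1+\gamma$ and $2$, and its value remains open. The
additive constant in Theorem~\ref{th.high} is very large, and a sharper form of
Lemma~\ref{lem.types} would reduce it. It would also be interesting to know
whether the two polynomial cases can be solved exactly, rather than within two
processors, when the lowest operator reads two objects.

\end{document}
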